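# A Method of Moments for Deep and Recursive Option Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract:** Recovery guarantees in Hierarchical Imitation Learning (HIL) have concerned experts with two tiers. We study experts whose options call other options, so that the hidden variable is a call stack with exponentially or infinitely many values. We prove that the law of state-action demonstrations, recorded from their start, determines the number of options, the call graph, the policies and the termination functions. Uniqueness holds among hierarchies that are either acyclic or arbitrarily recursive with every option able to take primitive actions. We assume a state-independent call graph, stochastic termination, distinctness and branching conditions on the options, and a noisy connected environment in which actions can fail. No rank condition is needed. If every option can act and no two options call each other, we also give a spectral estimator. For bounded switching rates and a fixed lower bound on the failure probability, its cost is polynomial in the problem size and in inverse rank, probability and coverage margins, with no further dependence on depth. When some options only delegate, a sample size exponential in the depth can be necessary.

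*Keywords:* Imitation learning, Options, Identifiability, Method of moments, Recursion, Latent variable models.

## 1. INTRODUCTION

Hierarchical Reinforcement Learning builds long behaviors from reusable routines, or options, which may themselves invoke other routines (Sutton et al., 1999; Dietterich, 2000). *Hierarchical Imitation Learning* (HIL) tries to recover these routines from demonstrations that record only states and primitive actions. Its basic question is whether such flat data determine the hierarchy: how many options there are, which calls which, what each does and when it stops. We answer this question for two classes of hierarchies of arbitrary depth, one of which allows recursion.

Existing guarantees concern two tiers. Expectation-Maximization (Daniel et al., 2016) converges locally (Zhang and Paschalidis, 2021). Nguyen et al. (2023) obtained a global method by dividing the dynamics out of observable moments and diagonalizing the result, in the spirit of spectral learning for hidden Markov models (HMMs) (Hsu et al., 2012b). Deeper hierarchies have long been modeled and fitted (Fine et al., 1998; Bui et al., 2002; Fox et al., 2017; Harvey et al., 2026), but we know of no result showing that demonstrations determine them.

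One could treat the call stack as the state of a large HMM. However, stacks with the same top option have the same action distribution. Reuse of options therefore violates the rank assumption of Nguyen et al. (2023), and even the weaker distinctness assumption of Alexandrovich et al. (2016). Results for latent Markov processes with feedback also rest on rank or injectivity conditions (Hu and Shum, 2012; Higgins and Jochmans, 2025). With recursion there are infinitely many stacks, and the model resembles a probabilistic context-free grammar. For such grammars, Hsu et al. (2012a) found non-identifiability numerically and gave moment estimators for restricted families. Clark and Fijalkow (2020) proved consistency for a class in which each nonterminal has a private symbol.

The key contribution of this paper is a method of moments that recovers the hierarchy itself. Throughout, the call graph does not depend on the state, termination is stochastic, and demonstrations are recorded from their start.

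1. **Identifiability (Theorem 3.4).** Consider hierarchies that are acyclic, or in which every option can take primitive actions, and that satisfy explicit distinctness and branching conditions. In a noisy connected environment where actions can fail, two such hierarchies with the same demonstration law are equal up to renaming. Two actions suffice for any number of options.
2. **Efficient recovery (Theorem 3.5).** Suppose every option can act and no two options call each other. Self-calls and longer cycles are allowed. Under rank, probability and coverage margins, the hierarchy is learned in polynomial time, with no explicit dependence on the depth or the number of stacks. The exponent depends on the switching rates, the failure probability and the order of the rank condition.
3. **Limits (Section 4).** With options that only delegate, exponentially many samples can be necessary. A stationary trajectory need not even reveal which option is the caller.

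The proofs exploit the termination mechanism, which Nguyen et al. (2023) fold into a general transition matrix. We show that call and return makes this matrix the resolvent of a random walk on the tree of stacks. Its inverse is then approximated by polynomials that do not depend on the size of the tree, so the switching between consecutive actions can be removed from the moments.

Several ingredients have precedents. The resolvent form is related to the inversion of ultrametric matrices (Martínez et al., 1994), and its use resembles zero-noise extrapolation (Temme et al., 2017). Division by the dynamics is taken from Nguyen et al. (2023). We also use the uniqueness of minimal realizations (Schützenberger, 1961) and a three-branch argument familiar from phylogenetics (Chang, 1996).

*Notation:* Matrices may have countable index sets and then act on bounded functions. The norm $\|\cdot\|$ is the maximum absolute row sum. We write $\mathbf 1$ for the all-ones vector, $e_x$ for a unit vector, $A_{VV}$ for a submatrix and $A^+$ for the pseudoinverse. A *generator* has nonnegative off-diagonal entries and zero row sums. A tilde marks the objects of a second hierarchy. The state argument is dropped when it is fixed.

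## 2. PROBLEM FORMULATION

### 2.1 Options That Call Options

The environment has a state set $\mathcal S$ of size $\zeta$, an action set $\mathcal A$ of size $\alpha$, and transition probabilities $\Phi(s'|s,a)$.

A *hierarchy* is a set $\mathcal O$ of $\omega$ options, one of which is the root $0$. Option $o$ has a policy $\pi_o(\cdot|s)$ on $\mathcal A\cup(\mathcal O\setminus\{0\})$ and a termination probability $\beta_o(s)$. We take $\beta_0=0$ and $0<\beta_o(s)<1$ for $o\ne0$.

The set $\mathcal C(o)$ of options that $o$ calls with positive probability does not depend on $s$. These sets define the *call graph*, in which every option is reachable from the root. Let $p_o(s)=\pi_o(\mathcal A|s)$. Each option is either a *worker*, with $p_o(s)>0$ for all $s$, or a *manager*, with $p_o(s)=0$ for all $s$. Workers may also call options.

A *stack* is a finite walk in the call graph that starts at $0$, and its last option is its *top*. Removing the top of $x$ gives $x^-$, and appending $c$ gives $xc$. The stacks form a rooted tree.

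A demonstration starts in a fixed state $s^\star$ with stack $(0)$. The top option samples from its policy. A sampled option is pushed and samples in turn, and a sampled action is executed. In the resulting state $s'$, the top $o$ is popped with probability $\beta_o(s')$, and this test is repeated until some option survives. The survivor then samples again.

**Remark 2.1.** A manager root whose callees make no calls gives the usual two-tier model with termination. Nguyen et al. (2023) allow more general switching between the options of one tier, so neither model contains the other.

### 2.2 The HIL Problem

We observe independent sequences $(S_t,A_t)_{t\ge1}$ and wish to recover the hierarchy, including $\omega$ and the call graph. Let $V$ be the set of stacks whose top is a worker.

**Definition 2.1.** For $x,y\in V$, let $H_s(x,y)$ be the probability that stack $y$ takes the next action, given that $x$ took the last one and the new state is $s$.

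**Definition 2.2.** For a worker $o$, let $\theta_o(a|s)=\pi_o(a|s)/p_o(s)$. Let $D_{s,a}$ be the diagonal matrix on $V$ with entry $\theta_o(a|s)$ at stacks with top $o$. Let $M_{s,a}=H_sD_{s,a}$.

**Definition 2.3.** At state $s$, put $r_o=\beta_o/(1-\beta_o)$ and $q_{oc}=\pi_o(c)/(1-\beta_c)$. For a stack $x$ with top $o$, put

$$
(L_sg)(x)=p_o\,g(x)+r_o\big(g(x)-g(x^-)\big)+\sum_{c}q_{oc}\big(g(x)-g(xc)\big).
$$

Let $P_s$ be the diagonal matrix with entries $p_o$. The *stack walk* is the continuous-time chain that pops at rate $r_o$, pushes $c$ at rate $q_{oc}$, and is killed at rate $p_o$.

Identifiability uses the following assumptions.

**Assumption 1.** (Noisy environment). The directed graph of pairs $(s,s')$ with $\Phi(s'|s,a)>0$ for all $a$ is strongly connected and contains every loop $(s,s)$.

**Assumption 2.** (Call structure). The call graph is acyclic, or there are no managers.

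**Assumption 3.** (Distinct options).

- (a) The vectors $\theta_o(\cdot|s^\star)$ of different workers are different.
- (b) Every manager has at least two callees, and at least three if it is the root.
- (c) If $o\neq o'$ are managers and $\mathcal C(o)\subseteq\mathcal C(o')$, then $\pi_{o'}(\cdot|s^\star)$ and $\pi_o(\cdot|s^\star)$ are not proportional on $\mathcal C(o)$.

**Remark 2.2.** If $\alpha\ge2$ and the call graph satisfies (b), then (a) and (c) hold for almost all policies. Assumption 1 plays the role of the common-support assumption of Nguyen et al. (2023). The loops are an additional requirement, which Remark 3.1 removes for acyclic hierarchies.

## 3. METHOD OF MOMENTS

We first construct surrogate moments from which the switching has been removed. We then show that they determine the hierarchy, and finally estimate them.

### 3.1 Moments of a Hierarchy

**Lemma 3.1.** Let Assumption 2 hold.

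(a) There is a bounded generator $Q_s$ on $V$ with

$$
H_s=(L_s^{-1}P_s)_{VV}=(I-Q_s)^{-1}. \tag{1}
$$

If there are no managers, $Q_s$ pops at rate $\bar r_o=r_o/p_o$ and pushes $c$ at rate $\bar q_{oc}=q_{oc}/p_o$. The first acting stack has law $(L_{s^\star}^{-1}P_{s^\star})_{0V}=\nu H_{s^\star}$ for a probability row vector $\nu$. If the root is a worker, then $\nu=e_0^{\mathrm T}$.

(b) If $x$ has top $o\ne0$, the stack walk started at $x$ reaches $x^-$ with probability $\beta_o(s)$. Hence the vectors $\theta_o$, together with $L_s$ up to positive scaling of its rows, determine the termination probability and the policy at every stack.

**Proof.** For a function $g$ on stacks, put $F(x)=(g(x)-\beta_og(x^-))/(1-\beta_o)$, where $o$ is the top of $x$. Then

$$
F(x)=g(x)+r_o\big(g(x)-g(x^-)\big),\qquad F(xc)=g(x)+\frac{g(xc)-g(x)}{1-\beta_c},
$$

and therefore

$$
(Lg)(x)=F(x)-\sum_c\pi_o(c)F(xc). \tag{2}
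$$

(a) Let $f$ be bounded on $V$. Let $g(x)$ be the mean of $f$ at the next acting stack, when the top of $x$ is about to be tested for termination. Then $F(x)$ is the same mean when that top is about to sample. So the right side of (2) equals $p_of(x)$. Thus $Lg=Pf$ and $g|_V=Hf$.

If there are no managers, $L=P(I-Q)$ with the stated rates, and $I-Q$ is invertible because $Q$ is a bounded generator. Otherwise the tree is finite, and $L$ is invertible because the walk is killed almost surely. Since $Lg=0$ at manager stacks, the value of $g$ there is its mean at the first worker stack visited. Substituting these values into the worker rows and dividing by $p_o$ gives $(I-Q)g|_V=f$ for a generator $Q$. In both cases, take $\nu$ to be the law of the first worker stack visited from the root at state $s^\star$.

(b) Set $g(x^-)=1$. For $y=x$ and all its descendants, set $g(y)=\beta_c\,g(y^-)$, where $c$ is the top of $y$. On this subtree $F=0$, so $Lg=0$. The function $g$ is bounded, and the walk almost surely reaches $x^-$ or is killed. Optional stopping shows that the hitting probability is $g(x)=\beta_o$.

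Scaling rows changes holding times but not hitting probabilities. Once $\beta$ is known, $\pi_o$ is the normalization of the weights $p_o\theta_o(a)$ and $q_{oc}(1-\beta_c)$. □

By Lemma 3.1, for $s_1=s^\star$,

$$
\Pr(s_1,a_1,\dots,s_n,a_n)=\nu M_{s_1,a_1}\cdots M_{s_n,a_n}\mathbf 1\prod_{t<n}\Phi(s_{t+1}|s_t,a_t). \tag{3}
$$

Since $H_s=\sum_aM_{s,a}$, powers of $H_s$ are observable from stretches in which the state does not change. The next lemma extrapolates them to the power $-1$.

**Lemma 3.2.** Let $Q$ be a generator with exit rates at most $R>0$. Put $H=(I-Q)^{-1}$ and $F_k(H)=\sum_{j=0}^{k-1}(I-H)^j$. There are $c_R<\infty$ and $\rho<1$, depending only on $R$, such that

$$
\|H^{-1}-F_k(H)\|\le c_R\,\rho^k .
$$

**Proof.** Write $Q=R(K-I)$ with $K$ stochastic, and let $b=R/(1+R)$. Then $I-H=h(K)$, where $h(z)=b(1-z)/(1-bz)$. This Möbius map sends the unit circle to the circle with diameter $[0,2b/(1+b)]$, and $2b/(1+b)<1$. Hence $\rho=\max_{|z|=\varrho}|h(z)|<1$ for some $\varrho\in(1,1/b)$.

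By Cauchy's estimate, the $j$th Taylor coefficient of $h^k$ is at most $\rho^k\varrho^{-j}$ in absolute value. Since $\|K^j\|=1$, we get $\|(I-H)^k\|\le\rho^k/(1-\varrho^{-1})$. Finally, $H^{-1}-F_k(H)=H^{-1}(I-H)^k$ and $\|H^{-1}\|\le1+2R$. □

A *surrogate moment* is a number $\nu X\mathbf 1$, where $X$ is a noncommutative polynomial in all the matrices $H_s,Q_s,D_{s,a}$.

**Lemma 3.3.** Under Assumptions 1 and 2, hierarchies with the same demonstration law have the same surrogate moments.

**Proof.** By Lemma 3.2, in norm,

$$
H_sF_k(H_s)\to I,\qquad H_sF_k(H_s)^2\to I-Q_s,\qquad F_k(H_s)M_{s,a}\to D_{s,a}.
$$

So each of $I,H_s,Q_s,D_{s,a}$ is a limit of polynomials in $(M_{s,a})_{a}$ that have no constant term and do not depend on the hierarchy.

Given a monomial $X$, insert factors $I$, each assigned to a state, so that the states of successive factors form a walk from $s^\star$ in the graph of Assumption 1. Replace each factor by its approximant and expand. Because the graph has all loops, every term is a product along a walk in that graph. By (3), its value is an observable probability divided by positive transition probabilities. Now let $k\to\infty$. □

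**Remark 3.1.** Theorem 3.4 uses Assumption 1 only through Lemma 3.3, which also holds in two other situations.

1. Suppose all loops are present, all states communicate, and every worker gives positive probability to every action. This covers deterministic environments with action failure. A move from $s$ that needs action $a$ is made by inserting $I=(D_{s,a}^{-1}H_s^{-1})M_{s,a}$. Here $D_{s,a}^{-1}$ is a polynomial in $D_{s,a}$, which can be chosen to serve both hierarchies.
2. Suppose both hierarchies are acyclic. Then the loops may be replaced by the requirement that any two states be joined by a chain in which consecutive states share a predecessor in the graph of Assumption 1. To see this, let $N_s$ be the space of pairs of row vectors that give equal values $yM\cdots M\mathbf 1=\tilde y\tilde M\cdots\tilde M\mathbf 1$ along all walks from $s$. For an edge $(s,s')$, each $M_{s,a}\oplus\tilde M_{s,a}$ maps $N_s$ into $N_{s'}$. Their sum $H_s\oplus\tilde H_s$ is invertible, so by strong connectivity it maps $N_s$ onto $N_{s'}$. Thus all $N_s$ coincide. This space contains $(\nu,\tilde\nu)$ and is invariant under the pairs of $M_{s,a}$ and of $H_s^{-1}$, which gives the lemma.

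### 3.2 Identifiability

**Theorem 3.4.** Fix an environment satisfying Assumption 1. If two hierarchies satisfy Assumptions 2 and 3 and have the same demonstration law, then a bijection between their options preserves the root, the call graph, all policies and all termination functions.

**Proof.** By Lemma 3.3 the surrogate moments agree. There are three cases.

*Case 1: neither hierarchy has managers.* Name each option by its vector $\theta_o(\cdot|s^\star)$. By interpolation, for each name $o$ occurring in either hierarchy, one polynomial in $(D_{s^\star,a})_a$ equals, in both hierarchies, the diagonal indicator $E_o$ of stacks with top $o$. The equation $\nu E_o\mathbf 1=1$ singles out the root, so the roots have the same name.

Let $x=(0,o_1,\dots,o_k)$ be a sequence of distinct names. With $Q=Q_{s^\star}$, put

$$
X=QE_{o_1}\cdots QE_{o_k},\qquad Y=E_{o_k}Q\cdots E_{o_1}QE_0 .
$$

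A move to an option that is not on the stack must be a push. Hence $\nu X$ is a positive multiple of $e_x^{\mathrm T}$ if $x$ is a stack, and is zero otherwise. When $x$ is a stack, the same argument starting from $E_0\mathbf 1=e_0$ shows that $Y\mathbf 1$ is a positive multiple of $e_x$. The two multiples are $\nu X\mathbf 1$ and $\nu XY\mathbf 1/\nu X\mathbf 1$.

The hierarchies therefore have the same repetition-free stacks, and so the same options. For such stacks $x,y$ and any polynomial $Z$, they also agree on $e_x^{\mathrm T}Z\mathbf 1$ and $e_x^{\mathrm T}Ze_y$. Choosing $x$ with top $o$, we obtain at every state

$$
\theta_o(a|s)=e_x^{\mathrm T}D_{s,a}\mathbf 1,\qquad \bar r_o=Q_s(x,x^-),\qquad
\bar q_{oc}=e_x^{\mathrm T}Q_sE_c\mathbf 1-\sum_{\substack{y\in\{x,x^-\}\\ y\text{ has top }c}}Q_s(x,y).
$$

Terms with $x^-$ are omitted at the root. These numbers give the call graph and $P_s^{-1}L_s$. Lemma 3.1(b) finishes this case.

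*Case 2: exactly one hierarchy has a cycle.* Let $\chi$, of degree $k$, be the characteristic polynomial of $Q_{s^\star}$ in the acyclic hierarchy. The cyclic hierarchy has no managers, so its root indicator $E_0$ is a polynomial in $(D_{s^\star,a})_a$. The surrogate moment $\nu\chi(Q_{s^\star})^2E_0\mathbf 1$ vanishes in the acyclic hierarchy.

In the cyclic one, set $w(0)=1$ and $w(xc)=w(x)\bar q_{oc}/\bar r_c$ for $x$ with top $o$. Then $w(x)Q_{s^\star}(x,y)$ is symmetric, so the moment equals the finite sum

$$
\sum_xw(x)\big[(\chi(Q_{s^\star})e_0)(x)\big]^2 .
$$

There is a stack at distance $k$ from the root, and there the bracket is a product of pop rates. The sum is positive, so this case cannot occur.

*Case 3: both hierarchies are acyclic.* By Proposition A.3, we may identify their stack trees so that the worker stacks and all matrices $H_s,D_{s,a}$ agree. It remains to recover the parameters at all nodes.

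Fix $s$ and put $\Gamma=L_s^{-1}$. The ratio $\varphi(x,y)=\Gamma(x,y)/\Gamma(y,y)$ is the probability that the stack walk from $x$ reaches $y$. It is positive and multiplicative along paths of the tree. For worker stacks it equals $H_s(x,y)/H_s(y,y)$. Thus $\psi=\tilde\varphi/\varphi$ is multiplicative along paths and equals $1$ between worker stacks.

A manager stack $x$ has at least three neighbors. Each branch at $x$ contains a node of degree one, which must be a worker stack. For worker stacks $y,z$ in different branches, $\psi(y,x)\psi(x,z)=1$. Any two worker stacks avoid some branch, so $\psi(y,x)$ has the same value $\kappa(x)$ for all worker stacks $y$. The same holds, with $\kappa(x)=1$, when $x$ is a worker stack.

For neighbors $x,x'$, choose a worker stack whose path to $x'$ contains $x$. This gives $\psi(x,x')=\kappa(x')/\kappa(x)$, which extends to all pairs by multiplicativity. Hence $\tilde\Gamma(x,y)$ equals $\Gamma(x,y)/\kappa(x)$ times a positive function of $y$. Equivalently,

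$$
\tilde L_s=\Delta L_s\,\mathrm{diag}(\kappa)
$$

for a positive diagonal $\Delta$. Manager rows of $\tilde L_s$ sum to zero, so $L_s\kappa=0$ at manager stacks. Since $\kappa=1$ on $V$, the maximum principle gives $\kappa\equiv1$. By Lemma 3.1(b), corresponding nodes have the same policies and termination functions.

Finally, two nodes have the same top exactly when their subtrees are isomorphic with all parameters preserved. One direction is immediate. The other follows from Assumption 3(a) for workers, and from Assumption 3(c) by induction on height for managers. The identification of the trees therefore induces the required bijection of options. □

### 3.3 Proposed Method of Moments

Case 1 follows paths from the root, whose weights can be exponentially small in the depth. The estimator uses local patterns instead. Let $O_t$ be the option that takes action $A_t$, and let $t$ be uniform on $\{1,\dots,T\}$.

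**Assumption 4.** (Margins). There are no managers, and no two distinct options call each other. For known $R,\lambda>0$, integers $\ell,T\ge1$ and $\eta\in(0,1/2]$, the following hold for all $s,a,o$.

- (a) $\bar r_o+\sum_c\bar q_{oc}\le R$ and $\Phi(s|s,a)\ge\lambda$.
- (b) The matrix $\Theta_s$ with rows $v_o=\theta_o(\cdot|s)^{\otimes\ell}$ has $\omega$th singular value at least $\eta$.
- (c) Nonzero call and termination probabilities are at least $\eta$. The pairs with $\min_a\Phi(s'|s,a)\ge\eta$ form a strongly connected graph.
- (d) $\Pr(S_t=s,A_t=a)\ge\eta$ and $\Pr(O_t=o,S_{t+1}=s)\ge\eta$.

For $\ell=1$, condition (b) quantifies the option-action rank condition of Nguyen et al. (2023). Larger $\ell$ allows more options than actions. Condition (d) asks for coverage of options, not of stacks.

Let $\nu_s(x)$ be the probability that stack $x$ takes $A_t$ and $S_{t+1}=s$. Formula (3), with $\nu_s$ in place of $\nu$, describes windows that start at time $t+1$ in state $s$.

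**Step 1:** Estimate $\Phi$ by frequencies. Retain the loops and the edges with $\min_a\hat\Phi(s'|s,a)\ge\eta/2$. Estimate $\nu D_{s^\star,a}\mathbf 1$ and all moments

$$
\nu_sX_1\cdots X_m\mathbf 1,\qquad m\le4\ell. \tag{4}
$$

Each $X_i$ is some $D_{s,a}$ or $Q_sD_{s,a}$, except that $X_m$ may be $D_{s',a}$ for a retained edge $(s,s')$. To do so, write

$$
D_{s,a}=H_s^{-1}M_{s,a},\qquad Q_sD_{s,a}=(H_s^{-1}-H_s^{-2})M_{s,a},
$$

replace $H_s^{-1}$ by $F_k(H_s)$, and expand. By (3), each term is the mean of an indicator divided by the transition probabilities along the window. The indicator specifies all states, and specifies the actions at the factors $M$. Average it over $t$ and over demonstrations. For the moment with $\nu$, use the initial window only.

**Step 2:** At each $s$, put $w_o=\nu_sE_o\mathbf 1$. The moments with $2\ell$ and $3\ell$ factors $D$ give

$$
A_2=\sum_ow_ov_ov_o^{\mathrm T},\qquad A_3(g)=\sum_ow_o\langle g,v_o\rangle v_ov_o^{\mathrm T}.
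$$

Discard the eigenvalues of the estimated $A_2$ below $\eta^3/2$, and take $\omega$ to be the remaining rank. With $W=(A_2^+)^{1/2}$ and a standard Gaussian vector $g$, compute the unit eigenvectors $y_o$ of $WA_3(g)W$ in the range of $W$. Set $v_o(i)=y_o^{\mathrm T}WA_3(e_i)Wy_o$, and obtain $\theta_o$ by marginalizing. This is the diagonalization of Hsu and Kakade (2013). It also provides

$$
E_o=\sum_{a_1,\dots,a_\ell}\Theta_s^+\big((a_1,\dots,a_\ell),o\big)D_{s,a_1}\cdots D_{s,a_\ell}. \tag{5}
$$

**Step 3:** Match labels along retained edges using $\theta_o(a|s')=\nu_sE_oD_{s',a}\mathbf 1/w_o$. Find the root using $\theta_0(a|s^\star)=\nu D_{s^\star,a}\mathbf 1$. In both cases choose the nearest vector from Step 2.

**Step 4:** At each $s$, use (4) and (5) to compute $\mu(o_1,\dots,o_j)=\nu_sE_{o_1}Q_sE_{o_2}\cdots Q_sE_{o_j}\mathbf 1$ for $j\le4$. Set $\bar q_{0c}=\mu(0,c)/\mu(0)$ for $c\neq0$. Explore the call graph from the root, treating push rates below $\eta/2$ as zero. When $o$ is first reached, from a caller $c\ne o$, set $\bar q_{oc}=0$ and

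$$
\begin{aligned}
\bar r_o&=\frac{\mu(c,o,c)}{\mu(c,o)},\qquad
\bar q_{oc'}=\frac{\mu(c,o,c')}{\mu(c,o)}\quad(c'\ne c,o),\\
\bar q_{oo}&=-\frac{\mu(c,o,o,c)}{\mu(c,o,c)}-\bar r_o-\sum_{c'\ne o}\bar q_{oc'} .
\end{aligned} \tag{6}
$$

**Step 5:** Starting from $b_o=0$, iterate $k$ times, simultaneously for all options,

$$
b_o\leftarrow\frac{\bar r_o}{1+\bar r_o+\sum_c\bar q_{oc}(1-b_c)} . \tag{7}
$$

Output $\beta_o=b_o$. Output $\pi_o$ as the normalization of the weights $\theta_o(a)$ and $\bar q_{oc}(1-b_c)$, with negative estimates set to zero.

### 3.4 Performance Discussion

**Theorem 3.5.** Let Assumption 4 hold, let $\varepsilon,\delta\in(0,1/2]$, and put $N=\zeta\alpha/(\eta\varepsilon\delta)$. There is a constant $C$, depending only on $(R,\lambda,\ell)$, and a choice of $k\le C\log N$ with the following property. Given $\lceil N^C\rceil$ demonstrations of length $T+\lceil C\log N\rceil$, the method uses $TN^{O(C)}$ arithmetic operations. With probability at least $1-\delta$, it returns, up to renaming, the exact call graph and every policy and termination probability to within $\varepsilon$.

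**Proof.** Implicit constants depend only on $(R,\lambda,\ell)$. Note that $\omega\le\alpha^\ell$. Let $\xi$ be a target accuracy for the moments.

*Step 1.* There are $N^{O(1)}$ moments. By Lemma 3.2, the truncation bias of each is $O(\rho^k)$, which is below $\xi/3$ for some $k=O(\log(1/\xi))$.

The absolute coefficients of $F_k$ sum to at most $2^k$. The expansion of (4) therefore has at most $(2k)^m$ terms, with absolute coefficients summing to at most $(2\cdot4^k)^m$. Each term concerns a window of length at most $2km$ with at most one change of state. On edges whose true probabilities are at least $\eta/4$, its weight is at most $4\lambda^{-2km}/\eta$.

With the true $\Phi$, the statistic from one demonstration is thus bounded by $\xi^{-O(1)}/\eta$. Hoeffding's inequality and a union bound give sampling error at most $\xi/3$ from $(N/\xi)^{O(1)}$ demonstrations. By (d), a sample of this order also estimates $\Phi$ to any prescribed accuracy $(\xi/N)^{O(1)}$. The retained edges then include those in (c), and retained non-loop edges have probabilities at least $\eta/4$. Replacing $\Phi$ by $\hat\Phi$ changes each statistic by at most $\xi/3$. So all moments are accurate to $\xi$, with probability at least $1-\delta/2$.

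*Step 2.* The matrix $A_2$ has rank $\omega$, and its nonzero eigenvalues are at least $\eta^3$. The $\omega$ vectors $y_o=\sqrt{w_o}\,Wv_o$ are orthonormal, since $\sum_oy_oy_o^{\mathrm T}$ is a projection of rank $\omega$. Moreover,

$$
WA_3(g)W=\sum_o\langle g,v_o\rangle y_oy_o^{\mathrm T}.
$$

So the step is correct for exact moments, and (5) follows from $\Theta_s\Theta_s^+=I$.

The vectors $v_o$ and their differences have length at least $\eta$. By Gaussian anti-concentration and a union bound, with probability at least $1-\delta/2$, the length of $g$ is $N^{O(1)}$ and at each state the numbers $0$ and $\langle g,v_o\rangle$ are $N^{-O(1)}$ apart.

For small $\xi$, Weyl's inequality shows that the rank is found correctly. Then $W$ and its estimate are obtained by applying to $A_2$ and its estimate one scalar function with Lipschitz constant $N^{O(1)}$. On symmetric matrices, this map has the same Lipschitz constant in Frobenius norm. The Davis–Kahan theorem now bounds the errors in $y_o$ (up to sign) and in $v_o$ by $N^{O(1)}\xi$. By (b), such a bound also holds for $\Theta_s^+$.

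*Step 3.* The formulas are exact because $E_oD_{s',a}=\theta_o(a|s')E_o$ and $\nu=e_0^{\mathrm T}$. By (b), the vectors $\theta_o$ at one state are at least $\eta/\ell$ apart. All matches are therefore correct for small $\xi$.

*Step 4.* The root formula holds because only one stack has top $0$. Suppose $c\ne o$ calls $o$. Since $o$ does not call $c$, a move from top $c$ to top $o$ must be a push. Thus $\nu_sE_cQ_sE_o$ is supported on stacks ending in $(c,o)$, and its mass is $\mu(c,o)=w_c\bar q_{co}\ge\eta^2$.

From such a stack, a move to top $c$ is a pop, and a move to top $c'\ne c,o$ is a push. This gives the first line of (6). In $\mu(c,o,o,c)$ the middle move cannot be a self-call, since $c$ could not follow it. It therefore contributes the diagonal entry $-\bar r_o-\sum_{c'}\bar q_{oc'}$, which gives the second line.

All denominators are at least $\eta^3$, so all rates have error $N^{O(1)}\xi$. Nonzero push rates are at least $\eta$, so the graph is found exactly. Only the identity of a caller passes from one option to the next. Numerical errors therefore do not accumulate with depth.

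*Step 5.* Consider the walk with rates $\bar r,\bar q$ and killing rate $1$. By first-step analysis, the $j$th iterate of (7) is the probability of reaching $x^-$ from $x$ before being killed or descending $j$ levels. By Lemma 3.1(b), it is within $(R/(1+R))^j$ of $\beta_o$.

The walks with true and estimated rates can be coupled so that they separate at rate $N^{O(1)}\xi$ and are killed together at rate $1$. Their hitting probabilities thus differ by $N^{O(1)}\xi$. The final normalization is stable, because the true weights sum to at least $1$. Taking $\xi$ to be a sufficiently small power of $1/N$, and $k$ a sufficiently large multiple of $\log N$, completes the proof. □

The exponent $C$ can be large when switching is fast or actions rarely fail. Depth enters only through the stated margins and the horizon $T$ needed for coverage.

## 4. EXAMPLES

The following exact constructions show the gain over flat methods and the limits of the results. Each uses an environment with one state. We report no numerical experiments.

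**Example 4.1.** (Exponential gain over flattening). Place $d$ levels of two workers below a worker root. Every option above the last level acts with probability $1/2$ and calls each option of the next level with probability $1/4$. All non-root termination probabilities are $1/2$. Use $2d+1$ actions, one for each option, and let $\theta_o$ be the average of $e_o$ and the uniform distribution.

Here $R=4$ and $\lambda=\ell=1$, and the singular values of $\Theta$ are at least $1/2$. The level of the acting option is a random walk on a path, and each option has stationary frequency at least $1/(2d+4)$. So Assumption 4 holds with $\eta=\Omega(1/d)$ and $T$ polynomial in $d$, and recovery takes time polynomial in $d$.

In contrast, the proof of Proposition A.3 shows that $H$ and the $D_a$ generate all matrices on $V$. The matrices $M_a$ generate the same algebra. Hence the Hankel matrix of the demonstration law has rank $|V|=2^{d+1}-1$, and every HMM with this law has at least that many states.

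**Example 4.2.** (Managers must branch). Route all calls to an option $c$ through a new manager that calls only $c$. Give both of them termination probability $\sqrt{\beta_c}$. Calling $c$ again has the same effect as continuing it, so the demonstration law is unchanged.

**Example 4.3.** (The start must be observed). Take two workers with different action distributions. Let one be the root, calling the other with probability $1/3$, and let the callee terminate with probability $1/2$. Then

$$
H=\begin{bmatrix}2/3&1/3\\1/3&2/3\end{bmatrix}
$$

whichever worker is the root. A stationary trajectory, which is the data model of Nguyen et al. (2023), therefore cannot tell caller from callee. This is an analogue of the pulley principle of Felsenstein (1981).

Finally, identifiable hierarchies with managers need not be learnable from polynomially many samples.

**Proposition 4.4.** For each $d\ge1$ there are two acyclic hierarchies with $3d+1$ options and three actions that satisfy Assumption 3 and have the following properties. All nonzero parameters lie in $[1/4,1/2]$, and every option is on the stack at the first action with probability at least $1/4$. Under every renaming, some parameter differs by at least $1/4$. Yet demonstrations of fixed lengths totaling $n$ actions have laws within total variation distance $n2^{-d}$.

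**Proof.** Use $d$ levels of three options, all with $\beta=1/2$, and regard the actions as one further level. Option $i$ selects item $i$ of the next level with probability $1/2$, and each other item with probability $1/4$. The root calls the first level with probabilities $(1/2,1/4,1/4)$ in one hierarchy and $(1/4,1/2,1/4)$ in the other. The actions fix the labels level by level, so no renaming makes the hierarchies equal. All parameters are multiples of $1/4$, which gives the stated gap.

Each non-root selection can be generated by copying the caller's index with probability $1/4$ and otherwise drawing a uniform index. Couple the hierarchies by sharing all termination coins, copy coins and uniform draws. An action can differ only if all $d$ selections leading to it are copies. An execution of an option makes two selections on average, so one call by the root produces on average $(2\cdot\frac14)^d=2^{-d}$ such actions. A demonstration of length $n_i$ uses at most its first $n_i$ root calls. A union bound completes the proof. □

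## 5. CONCLUSIONS AND FUTURE WORK

Under Assumptions 1–3, flat demonstrations determine an acyclic option hierarchy of any depth, and any recursive hierarchy whose options can all act. Under Assumption 4, the hierarchy can be recovered in polynomial time, even when every equivalent HMM is exponentially large.

We have not settled identifiability for hierarchies that have both managers and cycles, or efficient recovery when two options call each other. Deterministic termination and state-dependent call graphs are also outside our results. Reducing the exponent in Theorem 3.5 would be the main step toward practical use.

## Appendix A. RECOVERY OF THE STACK TREE

This appendix treats acyclic hierarchies. We show that each option corresponds to an irreducible family of symmetric matrices, and that removing a caller splits its family uniquely into those of its callees.

**Definition A.1.** A *weighted call graph* is a finite acyclic directed graph with a number $d_o$ and a vector $\theta_o\in\mathbb R^m$ at each vertex, and a weight $\tau_{oc}>0$ on each edge. We put $\tau_{oc}=0$ off the edges. Each $\theta_o$ is a probability vector (a worker) or zero (a manager), and every sink is a worker.

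The directed paths starting at $o$ form a tree $\mathcal T_o$. On the disjoint union of these trees, let $J$ be the symmetric matrix whose only nonzero entries are $J(x,x)=d_o$ and $J(x,xc)=J(xc,x)=-\tau_{oc}$, for $x$ ending in $o$. We require $J$ to be positive definite.

Let $\mathcal V=\bigsqcup_o\mathcal V_o$ be the paths ending in a worker, with $\mathcal V_o\subseteq\mathcal T_o$. Put $G=(J^{-1})_{\mathcal V\mathcal V}=\bigoplus_oG_o$. Let $D_a$ be diagonal on $\mathcal V$, with entry $\theta_o(a)$ at paths ending in $o$.

The *profile* of $o$ is $(\theta_o,(\tau_{oc}^2)_c)$. The graph is *separated* if, for all $o\ne o'$, the profile of $o'$ is not a positive multiple of that of $o$ on the coordinates $\{1,\dots,m\}\cup\mathcal C(o)$.

**Lemma A.1.** In a separated graph, every matrix $A$ that commutes with $G$ and all $D_a$ is of the form $\bigoplus_o\lambda_oI_{\mathcal V_o}$.

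**Proof.** We use induction on the number of vertices, for all $m$. The case of one vertex is trivial.

Let $j$ be a sink. By separation, no other vertex has the vector $\theta_j$. So the indicator $E$ of paths ending in $j$ is a polynomial in the $D_a$ and commutes with $A$. Listing those paths last, write

$$
J=\begin{bmatrix}J_1&-Z^{\mathrm T}\\-Z&d_jI\end{bmatrix},\qquad J_2=J_1-Z^{\mathrm T}Z/d_j,
$$

where $Z(xj,x)=\tau_{oj}$ for $x$ ending in $o$. The matrix $J_2$ is positive definite. It differs from $J_1$ only by the diagonal terms $\tau_{oj}^2/d_j$. Block inversion gives

$$
G-E/d_j=Y_0J_2^{-1}Y_0^{\mathrm T}, \tag{A.1}
$$

where the column of $Y_0$ for a path $x$ ending in $o\neq j$ is

$$
\mathbb 1\{o\text{ is a worker}\}\,e_x+(\tau_{oj}/d_j)\,e_{xj}.
$$

These columns have disjoint supports. Let $\kappa_o$ be the length of this column if it is nonzero, and $1$ otherwise. Let $Y$ consist of the normalized nonzero columns, so that $Y^{\mathrm T}Y=I$.

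Delete $j$ and define a new weighted call graph by

$$
d'_o=\frac{d_o-\tau_{oj}^2/d_j}{\kappa_o^2},\qquad
\tau'_{oc}=\frac{\tau_{oc}}{\kappa_o\kappa_c},\qquad
\theta'_o=\frac{(\theta_o,\ \tau_{oj}^2/d_j^2)}{\kappa_o^2}\in\mathbb R^{m+1}.
$$

Its matrix $J'$ is a diagonal congruence of $J_2$. Its workers are the remaining old workers and the callers of $j$, and they include all its sinks. Profiles change only by positive factors depending on the vertex and on the coordinate, and the coordinate sets in the definition of separation can only grow. So the new graph is separated. By (A.1),

$$
G-E/d_j=YG'Y^{\mathrm T},\qquad D'_a=Y^{\mathrm T}D_a(I-E)Y\ \ (a\le m),\qquad D'_{m+1}=Y^{\mathrm T}EY .
$$

Since $G'$ is positive definite, $YY^{\mathrm T}$ is the projection onto the range of the symmetric matrix $G-E/d_j$. It therefore commutes with $A$. Hence $A'=Y^{\mathrm T}AY$ satisfies $AY=YA'$ and $Y^{\mathrm T}A=A'Y^{\mathrm T}$, and it commutes with $G'$ and all $D'_a$. By induction, $A'$ is a scalar $\lambda_o$ on each tree.

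Every column of $Y$ supported in $\mathcal V_o$ is thus an eigenvector of $A$ and $A^{\mathrm T}$ with eigenvalue $\lambda_o$. Applying $E$ and $I-E$ shows the same for every $e_x$ with $x\in\mathcal V_o$ and $o\ne j$. The one remaining unit vector, that of $\mathcal V_j$, spans their orthogonal complement and is therefore also an eigenvector of $A$. □

Put $S_o=G_o^{-1}$, the Schur complement of $J|_{\mathcal T_o}$ onto $\mathcal V_o$. Define $u_o$ by $G_ou_o=(J^{-1}e_o)|_{\mathcal V_o}$, where $e_o$ refers to the root of $\mathcal T_o$. Eliminating the manager nodes strictly below that root leaves the matrix

$$
\begin{bmatrix}\sigma&-z^{\mathrm T}\\-z&\bigoplus_{c\in\mathcal C(o)}S_c\end{bmatrix},\qquad z=\bigoplus_{c\in\mathcal C(o)}\tau_{oc}u_c. \tag{A.2}
$$

Here $\sigma>0$, and $\sigma-d_o$ does not depend on $d_o$. If $o$ is a worker, (A.2) is $S_o$ and $u_o=e_o$. If $o$ is a manager, one more elimination gives

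$$
u_o=z/\sigma,\qquad S_o=\bigoplus_cS_c-zz^{\mathrm T}/\sigma=\bigoplus_cS_c-\sigma u_ou_o^{\mathrm T}. \tag{A.3}
$$

**Lemma A.2.** Take two separated graphs with the same $m$, in each of which workers have distinct vectors and managers have at least two callees. Let $U:\mathbb R^{\mathcal V_o}\to\mathbb R^{\tilde{\mathcal V}_{\tilde o}}$ be orthogonal, with

$$
US_o=\tilde S_{\tilde o}U,\qquad UD_a=\tilde D_aU\ \text{ for all }a,\qquad Uu_o=\gamma\tilde u_{\tilde o},\quad\gamma>0.
$$

Then $U$ is the permutation matrix induced by an isomorphism of rooted trees $\mathcal T_o\to\tilde{\mathcal T}_{\tilde o}$ that preserves workers.

**Proof.** We use induction on the height of $\mathcal T_o$. If $o$ is a worker, $u_o$ is a common eigenvector of the $D_a$. If $o$ is a manager, descend through managers to one whose callees are all workers. By (A.3), $u_o$ is positive on two paths with different vectors $\theta$, so it is not a common eigenvector. Hence $o$ and $\tilde o$ have the same type.

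Suppose they are workers. Then $Ue_o=e_{\tilde o}$. If $o$ is a sink, so is $\tilde o$, and we are done. Otherwise, by (A.2), the restriction of $U$ to $e_o^\perp$ carries $\bigoplus_cS_c$ to $\bigoplus_{\tilde c}\tilde S_{\tilde c}$ and $z$ to $\tilde z$.

Suppose they are managers. By (A.3),

$$
U\Big(\bigoplus_cS_c\Big)U^{\mathrm T}=\bigoplus_{\tilde c}\tilde S_{\tilde c}-\frac{\tilde\sigma-\sigma\gamma^2}{\tilde\sigma^2}\,\tilde z\tilde z^{\mathrm T}. \tag{A.4}
$$

If $\sigma\gamma^2<\tilde\sigma$, the coefficient on the right is $1/\sigma'$ for some $\sigma'>\tilde\sigma$. The right side is then the matrix $\tilde S_{\tilde o}$ of the graph obtained by increasing $\tilde d_{\tilde o}$ by $\sigma'-\tilde\sigma$. That graph is still separated and has positive definite $J$. By Lemma A.1, only scalars commute with this matrix and the $\tilde D_a$. But the left side has at least two blocks, whose projections commute with it and with the $\tilde D_a$. This is a contradiction.

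Exchanging the graphs rules out $\sigma\gamma^2>\tilde\sigma$. So the last term of (A.4) vanishes. Again $U$ carries one direct sum to the other, and it carries $z$ to a positive multiple of $\tilde z$.

In both cases, Lemma A.1 shows that the matrices commuting with either direct sum and with the corresponding diagonal matrices are exactly the block scalars. Conjugation by $U$ matches the minimal projections of these two algebras. There is thus a bijection $c\mapsto\tilde c$ such that $U$ maps $\mathbb R^{\mathcal V_c}$ onto $\mathbb R^{\tilde{\mathcal V}_{\tilde c}}$. Comparing blocks of $z$ and $\tilde z$ shows that $Uu_c$ is a positive multiple of $\tilde u_{\tilde c}$. Apply the induction hypothesis to each block. □

**Proposition A.3.** Suppose two acyclic hierarchies satisfy Assumption 3 and have the same surrogate moments. Then an isomorphism of their rooted stack trees preserves worker stacks and all matrices $H_s$ and $D_{s,a}$.

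**Proof.** Work first at $s^\star$. Put $w(0)=1$ and $w(xc)=w(x)q_{oc}/r_c$ for $x$ with top $o$. Then $\mathrm{diag}(w)L$ is symmetric and irreducibly diagonally dominant with positive diagonal, hence positive definite.

Let $\hat p_o=p_o$ for workers and $\hat p_o=1$ for managers, and let $\hat P$ be the corresponding diagonal matrix. With $B=(\mathrm{diag}(w)\hat P)^{1/2}$, the matrix $B\hat P^{-1}LB^{-1}$ is symmetric and positive definite. It is the block $J|_{\mathcal T_0}$ of the weighted call graph with

$$
d_o=\frac{p_o+r_o+\sum_cq_{oc}}{\hat p_o},\qquad \tau_{oc}^2=\frac{q_{oc}r_c}{\hat p_o\hat p_c},
$$

and with $\theta_o=\theta_o(\cdot|s^\star)$ for workers. The other blocks of $J$ are principal submatrices of this one, so $J$ is positive definite.

For a manager $o$, the weight $\tau_{oc}^2$ is $\pi_o(c)$ times a factor depending only on $c$. Assumption 3(c) therefore separates pairs of managers. Assumption 3(a) separates pairs of workers, and mixed pairs are separated because exactly one of their vectors $\theta$ is zero. So the graph is separated.

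Restrict $B$ to $V=\mathcal V_0$. Lemma 3.1(a) gives $G_0=BH_{s^\star}B^{-1}$ and shows that $u_0^{\mathrm T}$ is a positive multiple of $\nu B^{-1}$. By Lemma A.1 and the double commutant theorem, the symmetric matrices $G_0$ and $D_{s^\star,a}$ generate all matrices on $V$. Hence so do $H_{s^\star}$ and $D_{s^\star,a}$. As $X$ ranges over polynomials, the vectors $X\mathbf 1$ therefore fill $\mathbb R^V$, and the vectors $\nu X$ fill its dual. The same holds for the second hierarchy.

Equality of surrogate moments now implies that $X\mathbf 1=0$ exactly when $\tilde X\mathbf 1=0$. So $\Psi:X\mathbf 1\mapsto\tilde X\mathbf 1$ is a linear bijection. For all $s$ and $a$, it satisfies

$$
\Psi H_s=\tilde H_s\Psi,\qquad \Psi D_{s,a}=\tilde D_{s,a}\Psi,\qquad \tilde\nu\Psi=\nu,\qquad\Psi\mathbf 1=\mathbf 1 .
$$

The matrix $U=\tilde B\Psi B^{-1}$ intertwines the two symmetric families at $s^\star$. Thus $U^{\mathrm T}U$ commutes with the first family and is scalar. After a positive rescaling, $U$ is orthogonal. The identity $\tilde\nu\Psi=\nu$ then shows that $Uu_0$ is a positive multiple of $\tilde u_0$.

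By Lemma A.2, $U$ is the permutation matrix of a tree isomorphism. The matrix $\Psi$ has the same pattern of nonzero entries and fixes $\mathbf 1$, so it is that permutation matrix. □
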